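# I Know When I Will Arrive, but You Don't: The Decidability Threshold of Punctual and Unpredictable Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for a co-safe temporal logic task is $K$-step unpredictable if an eavesdropper is never certain of the completion time $K$ or more steps in advance. In the existing formulation the eavesdropper knows everything the controller knows, so the completion time is also hidden from the robot and its partners. We ask whether a secret key can remove this drawback. The key should fix the exact completion time, however the non-determinism of the system is resolved, while the behavior remains $K$-step unpredictable to anyone without the key. For finite, fully observed systems and finitely many keys, we classify the problem for every $K\ge1$. For $K=1$ it has no solution unless the task is complete at the start. For $K=2$ one secret bit suffices whenever a solution exists, and existence is PSPACE-complete when the task is given as an automaton. For every fixed $K\ge3$ the problem is undecidable, even for reaching a single state, and the necessary key length has no computable bound. Under partial observation it is undecidable for every fixed $K\ge1$. We also give a sound and complete synthesis algorithm for any prescribed number of keys.

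**Keywords:** Information-Flow Security, Unpredictability, Controller Synthesis, Undecidability.

## 1. Introduction

A robot that carries out a temporal logic task often reports its movements over an insecure channel. An eavesdropper may use these reports to work out when the task will end and to prepare an attack for that instant. Chen, Yang, Mangharam and Yin (2022) introduced *$K$-step unpredictability* to exclude this. They gave an algorithm that synthesizes an unpredictable controller for a co-safe linear temporal logic (scLTL) task whenever one exists.

Their intruder knows the controller and shares its observations. Consequently, the arrival time is hidden from the intruder only when it is hidden from the robot as well. Yet many missions end in a hand-over or a transmission, and then a legitimate partner needs to know when it will take place. Can a robot keep an appointment whose time remains a surprise to everyone else?

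*Our Contributions:* We let the robot and its partner share a secret key, which selects one controller from a finite public family. Each controller in the family must be *punctual*: it completes the task at one fixed time on all of its paths. The family as a whole must be $K$-step unpredictable. For fully observed systems we prove the following classification.

| Horizon | Keys needed by solvable instances | Existence of a solution |
|---|---|---|
| $K=1$ | one | only if the task is complete at time $0$ |
| $K=2$ | at most two | PSPACE-complete (task given as an automaton) |
| each $K\ge3$ | no computable bound | undecidable |

The undecidability result uses one finite system, discrete time, the task $\Diamond\mathit{goal}$, and an intruder who sees every state. It also holds when infinitely many keys are allowed. If the intruder confuses just four states, it extends to $K=1,2$. When the number of keys is prescribed, we solve the problem for every observation map.

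The proof stores a computation in the set of arrival times that the intruder considers possible. The main obstacle is that different keys may choose different inputs. The achievable sets are therefore closed under union, and the controller cannot be made to commit to one instruction of a simulated machine. We overcome this by running the machine against the robot's direction of time, with an encoding in which a union of configurations reads as the earliest of them.

*Related Work:* The closest work is Chen et al. (2022), which builds on the pre-opacity of Yang and Yin (2020). It treats one controller without punctuality. Punctuality of one controller, without secrecy, is the sure eventually synchronizing objective of Doyen, Massart and Shirmohammadi (2019). Both problems are decidable. To our knowledge, their combination through a key has not been studied.

Opacity has been enforced with public supervisors (Dubreil et al., 2010), non-deterministic supervisors (Xie et al., 2022), and supervisors initially unknown to the intruder (Cui et al., 2026). These works do not commit the system to a secret deadline. Undecidability results are known for timed opacity and its control (Cassez, 2009; André et al., 2024; see also Dépernet and Lefaucheux, 2026). They concern timed automata with dense clocks, where time is what the intruder observes.

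Several ideas below have precedents. The argument for $K=1$ is the first step of the surprise examination paradox (Chow, 1998). Closure of opaque behaviors under union is familiar from supervisory control. Our operation $\oplus$ is the split disjunction of team semantics (Krebs et al., 2018). Virtema et al. (2021) prove undecidability for a team logic using inclusion atoms and Boolean disjunction, but Boolean disjunction breaks closure under union and is unavailable here. Finally, our encoding is similar in spirit to that of Monniaux (2019), who places configurations so that taking a convex hull creates no false computation.

## 2. Motivating Example

We borrow the workspace of Chen et al. (2022). A robot starts in Region 1, collects a message in Region 2, and broadcasts it on reaching Region 6. Its moves are listed below, where "or" denotes an outcome that it cannot control.

| Region | 1 | 2 | 3 | 4 | 5 | 6 |
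|---|---|---|---|---|---|---|
| first input | 2 | 4 or 5 | 6 | 5 or 6 | 4 | 6 |
| second input | – | 3 | – | 3 | 6 | – |

The 3-step unpredictable controller of that paper generates the paths $1246$, $1256$ and $12456$. The robot arrives at time 3 or 4, and at departure nobody knows which.

Suppose that the intended receiver must be told the time of the broadcast before departure. From Region 4, the only travel time that can be guaranteed exactly is 2. From Region 5, the only such times are 1 and 3. A punctual robot must therefore avoid the uncertain move in Region 2 and follow $1236$. The intruder can deduce this too, so no secret helps.

Now allow the robot to pause in Region 3. The robot and the receiver can then share one bit, which says whether to pause once. The receiver knows from the start whether the broadcast is at time 3 or 4, whereas the intruder learns this only at time 3. Our question is whether one can decide, for a given workspace, if such an arrangement exists.

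## 3. Preliminary

### 3.1 System Model

We use the model of Chen et al. (2022). A system is a finite non-deterministic transition system $G=(X,x_0,U,\to,\mathcal{AP},L)$, with states $X$, initial state $x_0$, inputs $U$ and labeling $L:X\to2^{\mathcal{AP}}$. We write
$$\mathrm{Post}(x,u)=\{y:x\xrightarrow{u}y\},\qquad U(x)=\{u:\mathrm{Post}(x,u)\ne\emptyset\},$$
and assume $U(x)\neq\emptyset$ for all $x$. The *time* of a path $x_0\dots x_t$ is $t$. Throughout, $\mathbb N=\{0,1,\dots\}$ and $R+\ell=\{r+\ell:r\in R\}$.

### 3.2 Task Specifications

An scLTL task $\varphi$ is completed at the first instant at which the trace is a good prefix of $\varphi$. Chen et al. (2022, Section 4.3) take the product of $G$ with a deterministic automaton for $\varphi$. In the product, a set $X_F$ of states marks exactly the instant of completion, so

> every path visits $X_F$ at most once.

We write $G$ for this product and measure complexity in its size. Our lower bounds use $\varphi=\Diamond\mathit{goal}$, where $\mathit{goal}$ labels a single state $g$ whose only successor is an absorbing state $\bot$. In that case no product is needed and $X_F=\{g\}$.

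### 3.3 Controller

An observation map $H:X\to O$ satisfies $U(x)=U(x')$ whenever $H(x)=H(x')$. It is applied to paths state by state. A *controller* $C$ assigns an active input to each observation sequence, and $\mathsf{Path}(G_C)$ is the set of finite paths from $x_0$ consistent with $C$. Each such path can be extended within $\mathsf{Path}(G_C)$.

The system is *fully observed* if $H$ is injective. Observing the plant state is enough for this purpose, since the plant path determines the automaton state.

## 4. Punctual and Unpredictable Synthesis Problem

### 4.1 Keys and Intruder Model

A *keyed controller* is a family $\mathbf C=(C_k)_{k\in I}$ of controllers, indexed by a non-empty set $I$ of keys. One key is chosen before the mission and is used throughout. The intruder knows $G$, $\varphi$ and the whole family, and it sees the observations. It is not told the key. From its point of view the possible paths are
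$$\mathsf{Path}(G_{\mathbf C})=\bigcup_{k\in I}\mathsf{Path}(G_{C_k}).$$

### 4.2 Punctuality and Security Requirements

**Definition 1 (Punctuality).** $\mathbf C$ is *punctual* if every key $k$ has an *arrival time* $T_k\in\mathbb N$ such that all paths of $G_{C_k}$ of time $T_k$ end in $X_F$.

In particular, a punctual controller accomplishes the task. The security requirement is that of Chen et al. (2022), applied to $\mathsf{Path}(G_{\mathbf C})$. We always assume $K\ge1$.

**Definition 2 ($K$-Step Unpredictability).** $\mathbf C$ is *$K$-step unpredictable* if, for every $\tau\in\mathsf{Path}(G_{\mathbf C})$ and every $n\ge K$, some $\tau_1\tau_2\in\mathsf{Path}(G_{\mathbf C})$ with $H(\tau_1)=H(\tau)$ and $|\tau_2|=n$ ends outside $X_F$.

**Problem 1 (Punctual and Unpredictable Synthesis).** Given $G$, $H$ and $K$, decide whether there is a punctual, $K$-step unpredictable keyed controller with finitely many keys, and construct one if so.

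### 4.3 Arrival Sets and Problem Transformation

Let $\mathbf C$ be punctual, and let $\tau\in\mathsf{Path}(G_{\mathbf C})$ have time $t$. Its *arrival set* is
$$\Lambda(\tau)=\{T_k-t:\ k\in I,\ H(\tau)\in H(\mathsf{Path}(G_{C_k}))\}.$$
This is the non-empty set of remaining times that the intruder considers possible. We call a set of integers *exposed* if it equals $\{r\}$ for some $r\ge K$.

**Proposition 1.** A punctual keyed controller is $K$-step unpredictable if and only if none of its arrival sets is exposed. If such a controller has all arrival times at most $D$, then it has a subfamily that solves Problem 1 and whose size is bounded by a number computable from $G$ and $D$.

Thus a finite key set amounts to a common deadline for all keys. All proofs are in Appendix A.

## 5. Arrival Families and Tiles

In this section the system is fully observed.

### 5.1 Arrival Families

**Definition 3 (Arrival Family).** The *arrival family* $\mathcal W(x)$ of a state $x$ consists of $\emptyset$ and of the sets $\{T_k:k\in I\}$ of all punctual, $K$-step unpredictable keyed controllers started at $x$. Here $I$ may be infinite.

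By Proposition 1, Problem 1 is solvable exactly when $\mathcal W(x_0)$ has a finite non-empty member.

**Proposition 2.** Each $\mathcal W(x)$ is closed under arbitrary unions. If $x\in X_F$, then $\mathcal W(x)=\{\emptyset,\{0\}\}$. If $x\notin X_F$, then a set $R\subseteq\mathbb N$ belongs to $\mathcal W(x)$ if and only if $0\notin R$, $R$ is not exposed, and there are sets $(R_u)_{u\in U(x)}$ with union $R$ such that
$$\Big(\bigcup_{u:\ y\in\mathrm{Post}(x,u)}R_u\Big)-1\ \in\ \mathcal W(y)\qquad\text{for every state }y.\tag{1}$$

Intuitively, $R_u$ lists the arrival times of the keys that choose $u$. The controller may distribute the times among its inputs. Each time must then remain achievable after every outcome of the input it was assigned to.

### 5.2 Networks

For the rest of this section let $K=3$. For families of sets, define
$$\mathcal A+\ell=\{R+\ell:R\in\mathcal A\},\qquad\mathcal A\oplus\mathcal A'=\{R\cup R':R\in\mathcal A,\ R'\in\mathcal A'\}.$$

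The *core* is the system with the forced moves
$$d_2\to d_1\to g\to\bot\to\bot,\qquad a_e\to a_e'\to b_e\quad(e=1,2),$$
in which $b_e$ has two inputs, one leading to $g$ and one to $d_e$. All forced moves use the same input.

**Definition 4 (Network).** A *network* consists of the core and finitely many *gates*. Each gate has a finite non-empty set of *links* $(y,\ell)$, where $\ell\ge1$ and $y$ is $a_1$, $a_2$ or a gate. A link is a chain of $\ell$ transitions to $y$ through $\ell-1$ fresh states with forced moves. A *choice gate* has one input for each link. A *noise gate* has a single input, which leads non-deterministically into any of its links. Cycles are allowed.

**Proposition 3.** In a network, $\mathcal W(a_e)=\{\emptyset,\{3,3+e\}\}$ for $e=1,2$, and no state outside the core has a singleton in its arrival family. A gate $x$ with links $(y_i,\ell_i)$ satisfies
$$\mathcal W(x)=\bigoplus_i\big(\mathcal W(y_i)+\ell_i\big)\quad\text{(choice)},\qquad \mathcal W(x)=\bigcap_i\big(\mathcal W(y_i)+\ell_i\big)\quad\text{(noise)}.$$

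### 5.3 Tiles

The core ties together two arrival times that differ by 1 or 2. Gates let us tie together larger sets.

**Definition 5 (Tile).** For a finite non-empty $S\subseteq\mathbb N$, let $\Gamma_S$ be the graph on $S$ joining numbers that differ by 1 or 2. We call $S$ a *tile* if $\Gamma_S$ is connected and has minimum degree at least 2. For a set $\mathcal S$ of tiles, $\langle\mathcal S\rangle$ is the family of all unions, possibly empty or infinite, of sets $S+14n$ with $S\in\mathcal S$ and $n\in\mathbb N$.

**Proposition 4.** One can effectively construct a gate whose arrival family is

1. $\{\emptyset,S\}$, for any tile $S$ with $\min S\ge5$;
2. $\langle\mathcal S\rangle$, for any finite set $\mathcal S$ of tiles with minima at least 6.

The period 14 leaves room for six registers. The six *tracks* are the numbers $3+6\beta+2i$, where $\beta\in\{0,1\}$ is the *bank* and $i\in\{0,1,2\}$ is the index within the bank. For a track $A$, the number $[n,A]=14n+A$ is called a *mark*. The *level* of $A$ in a set $R$ is
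$$\lambda_A(R)=\min\{n\in\mathbb N:[n,A]\in R\},\qquad\min\emptyset=\infty.$$
We write $\lambda^\beta(R)$ for the vector of the three levels of bank $\beta$.

Marks are connected by *frames*. For $n\ge1$ put
$$\Phi_n=14n+\{0,1,2,4,6,8,10,12,14,15,16\},$$
and let $\Phi_{n,n'}$ be the union of the $\Phi_p$ with $p$ between $n$ and $n'$, inclusive. Frames contain no marks.

Adding any marks $[p,A]$ with $p$ in this range to $\Phi_{n,n'}$ gives a tile. Indeed, the even elements form a path, each odd element has two even neighbors, and each end of the path has an odd neighbor. We use the following three kinds of family, each consisting of all unions of the listed tiles, with $n,n'\ge1$.

- $\mathcal P_\beta$ has the tiles $\Phi_n$ and $\Phi_n\cup\{[n,A]\}$, for $A$ in bank $\beta$.
- $\mathcal N(A)$ has the tiles $\Phi_n\cup\{[n,A],[n,B]\}$, for every track $B$.
- $\mathcal T(A,B,e)$, where $A\ne B$ and $|e|\le2$, has the tiles $\Phi_n$, the tiles $\Phi_n\cup\{[n,B']\}$ for $B'\ne A$, and the tiles $\Phi_{n,n'}\cup\{[n,A],[n',B]\}$ for $-2\le n'-n\le e$.

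Each family equals $\langle\mathcal S\rangle$ for a finite set of tiles with minimum 14. By Proposition 4, these families and their shifts by $-2$ and $-3$ are arrival families of gates.

The *standard set* with top $M$ and levels $l_A\in\{1,\dots,M\}$ is
$$\Phi_{\min_A l_A,\,M}\ \cup\ \{[n,A]:A\text{ a track},\ l_A\le n\le M\}.$$

**Proposition 5.**

1. Every $R\in\mathcal T(A,B,e)$ satisfies $\lambda_B(R)\le\lambda_A(R)+e$. Every standard set satisfying this inequality belongs to $\mathcal T(A,B,e)$.
2. Every non-empty $R\in\mathcal N(A)$ has $\lambda_A(R)<\infty$. Every standard set in which $A$ has the least level belongs to $\mathcal N(A)$.

A noise gate can therefore impose several comparisons of unbounded numbers on the same set of arrival times.

## 6. Controller Synthesis Procedure and Its Limits

### 6.1 A Prescribed Number of Keys

Here $H$ is arbitrary and $I=\{1,\dots,m\}$. Keys may be duplicated, so this also covers fewer than $m$ keys.

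An *information state* is a tuple $\mathbf B=(B_1,\dots,B_m)$ of subsets of $X$, not all empty, whose elements all have the same observation. Let $\mathcal B$ be the set of information states, and let $\mathbf B^0=(\{x_0\},\dots,\{x_0\})$. For a vector $\mathbf u$ of active inputs, the *$\mathbf u$-successors* of $\mathbf B$ are the tuples
$$\big(\mathrm{Post}(B_k,u_k)\cap H^{-1}(o)\big)_{k\le m},\qquad o\in O,$$
that are not entirely empty. For $Y\subseteq\mathcal B$, let $\mathrm{Pre}(Y)$ consist of those $\mathbf B$ for which some $\mathbf u$ has all its successors in $Y$.

For a vector $r\in\mathbb Z^m$ of remaining times, $\mathrm{Adm}(r)$ is the set of $\mathbf B$ such that

- $B_k\subseteq X_F$ whenever $r_k=0$, and
- $\{r_k:B_k\ne\emptyset\}$ is not exposed.

This set depends only on the *signature* of $r$. The signature records each $r_k$ clipped to $[-1,K]$, together with the partition of $\{k:r_k\ge0\}$ by the value of $r_k$.

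A *backward step* changes a signature as follows. Every non-negative entry increases by one, up to $K$, and the existing classes are kept. An arbitrary subset of the entries $-1$ becomes $0$ and, if non-empty, forms a new class. Let $\sigma_\bot$ be the signature with all entries $-1$.

**Algorithm 1 (Synthesis with $m$ keys).**

1. Form the graph on pairs $(\sigma,Y)$, with $\sigma$ a signature and $Y\subseteq\mathcal B$. For each backward step from $\sigma$ to $\sigma'$, it has an edge from $(\sigma,Y)$ to $(\sigma',\mathrm{Adm}(\sigma')\cap\mathrm{Pre}(Y))$.
2. Search for a path from $(\sigma_\bot,\mathcal B)$ to a pair $(\sigma,Y)$ in which $\sigma$ has no entry $-1$ and $\mathbf B^0\in Y$. If there is none, return "no solution with $m$ keys".
3. Number the path $(\sigma_D,Y_D),\dots,(\sigma_0,Y_0)$. Let $T_k$ be the index at which entry $k$ is $0$.
4. At time $t<D$ and information state $\mathbf B\in Y_t$, fix a vector $\mathbf u$ with all successors in $Y_{t+1}$, and let $C_k$ apply $u_k$. Elsewhere use any active inputs. Return $(C_k)_{k\le m}$.

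**Theorem 1.** Algorithm 1 returns a solution with $m$ keys if and only if one exists. Existence can be decided in space polynomial in $|\mathcal B|$, $|G|$, $m$ and $\log K$. For fully observed systems and any fixed $m\ge2$ and $K\ge2$, it is PSPACE-complete.

Running the algorithm for $m=1,2,\dots$ finds a solution whenever there is one. It remains to ask when this search may stop.

### 6.2 Horizons One and Two

**Theorem 2.** Let $G$ be fully observed.

1. For $K=1$, Problem 1 is solvable if and only if $x_0\in X_F$.
2. For $K=2$, every solvable instance has a solution with at most two keys, and deciding solvability is PSPACE-complete.

Both statements come from considering the latest arrival time. For $K=1$ nothing can conceal it. For $K=2$ only the time immediately before it can, and these two times then conceal each other. For $K=3$ the latest time has two possible companions, and different outcomes may force it to use different ones.

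### 6.3 Horizons Three and Larger

A *two-counter machine* has a finite set $Q$ of control states, distinct states $q_{\rm in}$ and $q_{\rm halt}$, and two counters that start at zero. A rule $\delta=(q',\gamma_1,\gamma_2,\Delta_1,\Delta_2,q)$ applies in state $q'$ if each counter $i$ satisfies its guard $\gamma_i$, which is "$=0$" or "$>0$". It adds $\Delta_i\in\{-1,0,1\}$ to counter $i$ and moves to $q$. A counter guarded by "$=0$" is not decreased, and there is at most one rule for each $(q',\gamma_1,\gamma_2)$. It is undecidable whether the run from $q_{\rm in}$ reaches $q_{\rm halt}$ (Minsky, 1967).

We may assume that no rule enters $q_{\rm in}$, and that every rule flips a parity $\beta:Q\to\{0,1\}$ with $\beta(q_{\rm in})=0$. To arrange this, add a fresh initial state, record the parity of the step in the control state, and let one copy of the halting state move to the other.

Let $(q_j,c_{j,1},c_{j,2})$ be the configuration after $j$ steps, as long as the run lasts. We represent it by
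$$v_j=(2j+1,\ \ 2j+1+c_{j,1},\ \ 2j+1+c_{j,2}),$$
with coordinates numbered $0,1,2$. Setting $\Delta_0=0$, the rule applied to configuration $j$ gives
$$v_{j+1,i}=v_{j,i}+2+\Delta_i.\tag{2}$$
Every coordinate increases at every step. The level of a union of sets is the minimum of their levels, so a union of several encodings has the levels of the earliest one.

For a rule $\delta$ from $q'$ to $q$, write $A_0,A_1,A_2$ for the tracks of bank $\beta(q)$ and $A'_0,A'_1,A'_2$ for those of bank $\beta(q')$. Let $\mathcal C_\delta$ be the intersection of the following families.

| Families | Condition imposed |
|---|---|
| $\mathcal N(A_0)$ | $\lambda_{A_0}<\infty$ if the set is non-empty |
| $\mathcal T(A'_i,A_i,\Delta_i-1)$ and $\mathcal T(A_i,A'_i,1-\Delta_i)$, for $i=0,1,2$ | $\lambda_{A_i}=\lambda_{A'_i}+\Delta_i-1$ |
| $\mathcal T(A'_0,A'_i,0)$, if $\gamma_i$ is "$=0$" | $\lambda_{A'_i}\le\lambda_{A'_0}$ |
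| $\mathcal T(A'_i,A'_0,-1)$, if $\gamma_i$ is "$>0$" | $\lambda_{A'_i}\ge\lambda_{A'_0}+1$ |

Let $E_0=\{14,15,\dots,30\}$, which is the standard set with top 1.

**Proposition 6.** Let $K=3$. From the machine one can compute a network with gates $x_q$, for $q\in Q$, such that $\mathcal W(x_{q_{\rm in}})=\{\emptyset,E_0\}$ and, for $q\ne q_{\rm in}$,
$$\mathcal W(x_q)=\bigoplus_{\delta:\,q'\to q}\Big(\mathcal C_\delta\cap\big(\mathcal P_{\beta(q)}\oplus(\mathcal W(x_{q'})+42)\big)\Big).\tag{3}$$
An empty $\bigoplus$ denotes $\{\emptyset\}$.

In (3), bank $\beta(q')$ is inherited from $x_{q'}$. The family $\mathcal P_{\beta(q)}$ allows new marks to be written in the other bank, and $\mathcal C_\delta$ checks that they describe the next configuration.

**Proposition 7.** If the machine reaches $q_{\rm halt}$, then $\mathcal W(x_{q_{\rm halt}})$ has a finite non-empty member. Otherwise $\mathcal W(x_{q_{\rm halt}})=\{\emptyset\}$.

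Starting the robot at $x_{q_{\rm halt}}$ gives the main result.

**Theorem 3.** Fix any $K\ge3$. Problem 1 is undecidable for fully observed systems with the task $\Diamond\mathit{goal}$. It remains undecidable if infinite key sets are allowed. For solvable instances, no computable function of $|X|$ bounds either the least possible number of keys or the least possible value of $\max_kT_k$.

In a network, different inputs at a state have disjoint sets of successors. The theorem therefore also holds against an intruder who sees the inputs.

**Corollary 1.** Under partial observation, Problem 1 is undecidable for every fixed $K\ge1$. For $K\in\{1,2\}$ this holds even if four states share one observation and all other states are observed exactly.

## 7. Illustrative Case Study

Let $K=3$. Consider a network whose initial state $x_0$ is a noise gate, with links of length 1 to two halls. The left hall is a choice gate with links $(a_1,1)$ and $(a_1,3)$. The right hall is a choice gate with links $(a_2,1)$ and $(a_2,2)$. Each link is a corridor from which two arrival times, measured from departure, are possible.

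| Hall | First corridor | Second corridor |
|---|---|---|
| left | $\{5,6\}$ | $\{7,8\}$ |
| right | $\{5,7\}$ | $\{6,8\}$ |

Each of the times $5,6,7,8$ can be met exactly, whichever hall the robot is sent to. The two latest times conceal each other in the left hall. In the right hall, however, they use different corridors, so time 8 needs time 6 and time 7 needs time 5. Proposition 3 gives
$$\mathcal W(x_0)=\{\emptyset,\{5,6,7,8\}\}.$$
Four keys are necessary, and one key for each time is sufficient. This shows how the two-key bound of Theorem 2 fails at $K=3$.

The reduction uses the same dependence on a larger scale. Suppose that the first rule of the machine increments counter 1 and leaves counter 2 unchanged. Then $v_1=(3,4,3)$, and the set of arrival times constructed in the proof of Proposition 7 is
$$E_1=\{42,43,44,46,48,50,52,54\}\cup\{51,55\}\cup\{56,\dots,72\}.$$
The last part is $E_0+42$, the first part belongs to a frame, and $51$ and $55$ are new marks. The absence of time $53$ records that counter 1 is now positive.

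## 8. Conclusion

We studied whether a robot can fix its completion time by a secret key while keeping that time unpredictable to an eavesdropper. For fully observed systems and finitely many keys, the problem is trivial at $K=1$, PSPACE-complete at $K=2$, and undecidable from $K=3$ on. Prescribing the number of keys restores decidability, also under partial observation. The security notion used here excludes certainty and does not bound the probability of a correct guess. A quantitative version, and classes of workspaces in which short keys always suffice, are left for future work.

## Appendix A. Proofs

**Proof of Proposition 1.** A path visits $X_F$ at most once. Hence a path of $G_{C_k}$ of time $t+n$ ends in $X_F$ exactly when $T_k-t=n$. Since paths can always be extended, the path required by Definition 2 for $\tau$ and $n$ exists exactly when $\Lambda(\tau)\ne\{n\}$. This proves the first statement.

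For the second, call two keys equivalent if their controllers agree on all observation sequences of time at most $D$. The number of classes is bounded computably in $G$ and $D$, and equivalent keys have the same arrival time. Keep one key from each class. Arrival sets up to time $D$ are unchanged, and later ones contain only negative numbers. ∎

**Proof of Proposition 2.** In a disjoint union of keyed controllers, each arrival set is a union of arrival sets of the parts. If it is exposed, so is each of those sets. This proves closure under unions. The case $x\in X_F$ holds because $K\ge1$.

Let $x\notin X_F$. The equivalence is clear for $R=\emptyset$, so assume $R\ne\emptyset$.

Suppose that $\mathbf C$ realizes $R$ from $x$. Then $0\notin R$, and $R=\Lambda(x)$ is not exposed. Put $R_u=\{T_k:C_k(x)=u\}$. For a state $y$, consider the keys with $y\in\mathrm{Post}(x,C_k(x))$. If there are none, the set in (1) is empty. Otherwise their residual controllers $\pi\mapsto C_k(x\pi)$ form a punctual keyed controller from $y$, with arrival times $T_k-1$. Its arrival set at $\pi$ is $\Lambda(x\pi)$, which is not exposed. This proves (1). Iterating the argument also gives
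$$\Lambda(\tau)\in\mathcal W(\mathrm{last}(\tau))\quad\text{for each path }\tau\text{ of }\mathbf C\text{ that has not visited }X_F.\tag{4}$$

Conversely, suppose the sets $R_u$ are given. For each $y$ whose set in (1) is non-empty, choose a keyed controller $\mathbf C^y$ realizing that set. Take as keys all tuples
$$\big(r,\ u,\ (k_y)_{y\in\mathrm{Post}(x,u)}\big),$$
where $r\in R_u$ and $k_y$ is a key of $\mathbf C^y$ with arrival time $r-1$. Such a key applies $u$ and, on reaching $y$, follows $C^y_{k_y}$. It is punctual with arrival time $r$.

By (1), every pair $(r,u)$ with $r\in R_u$ occurs in some tuple, and so does every key of every $\mathbf C^y$. Hence $\Lambda(x)=R$, and for $\pi$ starting at $y$, the set $\Lambda(x\pi)$ is the arrival set of $\pi$ under $\mathbf C^y$. None of these sets is exposed. ∎

**Proof of Proposition 3.** By Proposition 2, $\mathcal W(d_e)=\{\emptyset,\{e\}\}$, and $\mathcal W(b_e)$ consists of the subsets of $\{1,1+e\}$ that are not exposed. Two forced moves shift these sets by 2. Both $\{3\}$ and $\{3+e\}$ are exposed, so $\mathcal W(a_e)=\{\emptyset,\{3,3+e\}\}$.

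If $\{r\}\in\mathcal W(x)$ and $x\ne g$, then Proposition 2 gives a successor $y$ with $\{r-1\}\in\mathcal W(y)$. Repeating this yields a path to $g$ along which every family contains a singleton. If $x$ is outside the core, the path passes through $a_1$ or $a_2$, which is impossible.

Every successor of a state outside the core thus has a family without singletons. A union of members of such families is not a singleton, so the exposure condition in Proposition 2 holds automatically at these states. Each state inside a link then shifts the family by one. Distinct links of a gate begin with distinct states, so (1) gives $\oplus$ at a choice gate and $\cap$ at a noise gate. ∎

**Proof of Proposition 4.** (1) For each ordered pair $(s,s')$ of neighbors in $\Gamma_S$, let $\mathcal E_{s,s'}$ consist of the edge $\{s,s'\}$ and all edges that avoid $s$. Create a choice gate $y_{s,s'}$ with a link $(a_e,r-4)$ for each edge $\{r,r+e\}\in\mathcal E_{s,s'}$. These lengths are positive because $r\ge5$. By Proposition 3, $\mathcal W(y_{s,s'})+1$ is the family of unions of edges from $\mathcal E_{s,s'}$.

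Let $x$ be a noise gate with all the links $(y_{s,s'},1)$. Any $R\in\mathcal W(x)$ is a subset of $S$ in which $s\in R$ implies $s'\in R$ for every neighbor $s'$. Since $\Gamma_S$ is connected, $R$ is $\emptyset$ or $S$. Conversely, each $\mathcal E_{s,s'}$ covers $S$, because every vertex other than $s$ has a neighbor other than $s$. Hence $S\in\mathcal W(x)$.

(2) For each $S\in\mathcal S$, take a gate $x_S$ with family $\{\emptyset,S-1\}$. Let $z$ be a choice gate with the links $(x_S,1)$ and $(z,14)$. Then
$$\mathcal W(z)=\Big(\bigoplus_{S\in\mathcal S}\{\emptyset,S\}\Big)\oplus\big(\mathcal W(z)+14\big).$$
By induction every $S+14n$ belongs to $\mathcal W(z)$, so closure under unions gives $\langle\mathcal S\rangle\subseteq\mathcal W(z)$.

Conversely, let $R\in\mathcal W(z)$. Applying the equation $n$ times writes $R$ as a union of translates $S+14p$ and a set whose elements are all at least $14n$. So every element of $R$ below $14n$ lies in a translate contained in $R$. As $n$ is arbitrary, $R\in\langle\mathcal S\rangle$. ∎

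**Proof of Proposition 5.** (1) Every tile of $\mathcal T(A,B,e)$ that contains $[n,A]$ also contains some $[n',B]$ with $n'\le n+e$. This gives the inequality, which is trivial if $\lambda_A(R)=\infty$.

Now take a standard set with $l_B\le l_A+e$. Its frames and its marks outside track $A$ are covered by tiles of the first two types. For a mark $[n,A]$, put $n'=\min(n+e,M)$. Then $l_B\le n'\le M$ and $-2\le n'-n\le e$. Thus $\Phi_{n,n'}\cup\{[n,A],[n',B]\}$ is an allowed tile contained in the standard set.

(2) Every tile of $\mathcal N(A)$ has a mark on track $A$. If $l_A$ is the least level of a standard set, that set is the union of the tiles $\Phi_n\cup\{[n,A],[n,B]\}$ over its marks $[n,B]$. ∎

**Proof of Theorem 1.** *Correctness.* A controller with $m$ keys assigns an input vector to each observation sequence. By induction on time, component $B_k$ of the resulting information state is the set of endpoints of the paths of $G_{C_k}$ with that observation sequence.

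Fix $T\in\mathbb N^m$. By Proposition 1, the controller is a solution with arrival times $T$ exactly when every information state reached at time $t$ lies in $\mathrm{Adm}(T-t)$. This imposes nothing for $t>\max_kT_k$. Choose $D>\max_kT_k$ and put
$$Y_D=\mathcal B,\qquad Y_t=\mathrm{Adm}(T-t)\cap\mathrm{Pre}(Y_{t+1})\quad(t<D).$$
By backward induction, a solution with times $T$ exists if and only if $\mathbf B^0\in Y_0$, and Step 4 then constructs one.

The signatures of $T-D,\dots,T-0$ form a sequence of backward steps from $\sigma_\bot$ to a signature with no entry $-1$. Conversely, in any such sequence, entry $k$ is $0$ at exactly one index $T_k<D$. The signature with index $t$ is then that of $T-t$. So the successful paths of Step 2 correspond exactly to the feasible vectors $T$, together with a choice of $D$.

*Space.* A vertex of the graph can be stored, and an edge checked, in space polynomial in $|\mathcal B|$, $|G|$, $m$ and $\log K$. Savitch's theorem gives the stated bound. Under full observation $|\mathcal B|=|X|(2^m-1)$, so the bound is polynomial for fixed $m$.

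*Hardness.* We use the following PSPACE-complete problem. Given a fully observed system $G'$ and a set $Z$ of states, decide whether there are $n\in\mathbb N$ and a controller all of whose paths of time $n$ end in $Z$. This is sure eventual synchronization (Doyen et al., 2019), a form of non-emptiness for one-letter alternating automata (Holzer, 1995; Jančar and Sawa, 2007).

Give each state of $Z$ a new input leading to a new state $a$. From $a$, let $K-1$ forced moves lead to a state $b$. At $b$, one input reaches $g$ in one step and another reaches it in two.

If $n$ exists, let two keys follow the same controller, leave $G'$ at time $n$, and choose differently at $b$. Their arrival sets have two elements up to $b$, and only elements at most $1<K$ afterwards. This is a solution.

Conversely, take a solution with any finite number of keys, and a key $k$ with the largest arrival time $T$. Every path of $G_{C_k}$ of time $T$ visits $a$, say at time $t$. There the arrival set is a non-empty subset of $\{K,K+1\}$ that is not exposed, so it is $\{K,K+1\}$. Its largest element is $T-t$, and hence $t=T-K-1$. All paths of $G_{C_k}$ therefore stay in $G'$ until time $T-K-2$ and are then in $Z$. ∎

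**Proof of Theorem 2.** If $x_0\in X_F$, any single controller is a solution. Otherwise, take a solution and a key $k$ with the largest arrival time $T\ge1$. Let $\pi$ be a path of $G_{C_k}$ of time $t<T$. It has not visited $X_F$. Under full observation, every key counted in $\Lambda(\pi)$ generates $\pi$ itself, so
$$T-t\in\Lambda(\pi)\subseteq\{1,\dots,T-t\}.\tag{5}$$

(1) At $t=T-1$, (5) gives $\Lambda(\pi)=\{1\}$, which is exposed for $K=1$. So there is no solution.

(2) If $T=1$, then $C_k$ alone is a solution. Let $T\ge2$. For each path $\pi$ of $G_{C_k}$ of time $T-2$, the set $\Lambda(\pi)$ is not exposed, so (5) gives $\Lambda(\pi)=\{1,2\}$. Some key therefore applies at $\pi$ an input $u_\pi$ all of whose successors lie in $X_F$.

Let $C'$ agree with $C_k$ before time $T-2$ and apply $u_\pi$ at time $T-2$. It is punctual with arrival time $T-1$. For the pair $(C_k,C')$, the arrival set at every time $t\le T-2$ is $\{T-1-t,\,T-t\}$. Later arrival sets have only elements at most 1. So the pair is a solution.

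Membership in PSPACE now follows from Theorem 1 with $m=2$. The hardness proof of that theorem allows any finite number of keys, so it applies here too. ∎

**Proof of Proposition 6.** The set $E_0$ is a tile, so Proposition 4 provides $x_{q_{\rm in}}$. For each rule $\delta$ from $q'$ to $q$, create two gates.

- The choice gate $z_\delta$ has the link $(x_{q'},40)$ and a link of length 1 to a gate with family $\mathcal P_{\beta(q)}-3$.
- The noise gate $y_\delta$ has the link $(z_\delta,1)$. For each family $\mathcal F$ in the definition of $\mathcal C_\delta$, it also has a link of length 1 to a gate with family $\mathcal F-2$.

By Proposition 3,
$$\mathcal W(y_\delta)+1=\mathcal C_\delta\cap\big(\mathcal P_{\beta(q)}\oplus(\mathcal W(x_{q'})+42)\big).$$
For $q\ne q_{\rm in}$, let $x_q$ be a choice gate with a link $(y_\delta,1)$ for each rule entering $q$. This gives (3). If no rule enters $q$, give $x_q$ only the link $(x_q,1)$. Then $g$ is unreachable from $x_q$, and its family is $\{\emptyset\}$. ∎

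**Proof of Proposition 7.** *Every configuration of the run is realized.* For each step $j\ge1$ of the run, let $E_j$ be the standard set with

- top $3j+1$,
- levels $v_j$ in bank $\beta(q_j)$, and
- levels $v_{j-1}+3$ in bank $\beta(q_{j-1})$.

These levels are at most $3j+1$, because a counter is at most $j$ after $j$ steps. The set $E_0$ has top 1 and levels $v_0=(1,1,1)$ in both banks. We show that $E_j\in\mathcal W(x_{q_j})$ by induction on $j$. The case $j=0$ is part of Proposition 6.

Let $\delta$ be the rule leading from configuration $j-1$ to configuration $j$. The least level of $E_j$ is $v_{j,0}=2j+1$. The level equations of $\mathcal C_\delta$ hold by (2). Its guard inequalities hold because $\delta$ applies to configuration $j-1$. Proposition 5 gives $E_j\in\mathcal C_\delta$.

The set $E_{j-1}+42$ is standard with top $3j+1$. In bank $\beta(q_{j-1})$ it has the same levels as $E_j$. In the other bank its levels are $v_{j-2}+6$ if $j\ge2$, and $v_0+3$ if $j=1$. By (2), these are at least $v_j$. Thus $E_{j-1}+42$ is contained in $E_j$ and includes all marks of $E_j$ in bank $\beta(q_{j-1})$.

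Deleting those marks from $E_j$ leaves a set $P\in\mathcal P_{\beta(q_j)}$, and $E_j=P\cup(E_{j-1}+42)$. Taking $\emptyset$ in the other summands of (3), we obtain $E_j\in\mathcal W(x_{q_j})$. This proves the first statement.

*Only configurations of the run are realized.* Put $v_\infty=(\infty,\infty,\infty)$. For a vector $w$, write $w\wedge n$ for its coordinatewise minimum with $n$. We prove the following by induction on $n$.

> **Claim.** For every $q\in Q$ and every $R\in\mathcal W(x_q)$, finite or infinite, there is an index $j$ with $\lambda^{\beta(q)}(R)\wedge n=v_j\wedge n$, where either $j=\infty$, or $j$ is a step of the run and $q_j=q$.

For $n=0$, take $j=\infty$. For $q=q_{\rm in}$ and any $n$, take $j=\infty$ if $R=\emptyset$ and $j=0$ if $R=E_0$.

Assume the claim for $n$, and let $q\ne q_{\rm in}$. By (3), $R$ is a union of sets $R_\delta$, one for each rule entering $q$. Fix such a rule $\delta$, leaving $q'$. Then
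$$R_\delta\in\mathcal C_\delta,\qquad R_\delta=P\cup(R'+42),\qquad P\in\mathcal P_{\beta(q)},\qquad R'\in\mathcal W(x_{q'}).$$
Put $w=\lambda^{\beta(q')}(R')$. The set $P$ has no marks in bank $\beta(q')$, so $\lambda^{\beta(q')}(R_\delta)=w+3$. By Proposition 5, the level equations of $\mathcal C_\delta$ give
$$\lambda^{\beta(q)}(R_\delta)=w+\eta,\qquad\text{where }\eta_i=2+\Delta_i\ge1.\tag{6}$$
This also holds in infinite coordinates, because each equation is imposed as two opposite inequalities.

Let $j$ be the index supplied for $R'$ by the induction hypothesis, so that $w\wedge n=v_j\wedge n$. There are two cases.

- *Case $v_{j,0}\ge n$.* All coordinates of $v_j$ are at least $n$, and hence so are those of $w$. By (6), all coordinates of $\lambda^{\beta(q)}(R_\delta)$ are at least $n+1$. Put $j_\delta=\infty$.

- *Case $v_{j,0}<n$.* Then $j$ is finite, $q_j=q'$ and $w_0=v_{j,0}$. If $c_{j,i}=0$, then $v_{j,i}=v_{j,0}<n$, so $w_i=w_0$. If $c_{j,i}>0$, then $w_i\ge\min(v_{j,i},n)>w_0$. The guard inequalities of $\mathcal C_\delta$, applied to the levels $w+3$, therefore show that $\delta$ applies to configuration $j$. By determinism, $q_{j+1}=q$ and $v_{j+1}=v_j+\eta$. Since $\eta\ge1$,
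$$(w+\eta)\wedge(n+1)=\big((w\wedge n)+\eta\big)\wedge(n+1)=\big((v_j\wedge n)+\eta\big)\wedge(n+1)=v_{j+1}\wedge(n+1).$$
Put $j_\delta=j+1$.

In both cases $\lambda^{\beta(q)}(R_\delta)\wedge(n+1)=v_{j_\delta}\wedge(n+1)$. The levels of $R$ are the coordinatewise minima of those of the sets $R_\delta$, and $v_j$ increases with $j$ in every coordinate. So the index $\min_\delta j_\delta$, taken to be $\infty$ if no rule enters $q$, proves the claim for $n+1$.

Finally, suppose that $R\in\mathcal W(x_{q_{\rm halt}})$ is non-empty. Some $R_\delta$ is then a non-empty member of $\mathcal N(A_0)$, so $\lambda_{A_0}(R)<\infty$. Apply the claim with $n>\lambda_{A_0}(R)$. The resulting index $j$ is finite, and so $q_j=q_{\rm halt}$. ∎

**Proof of Theorem 3.** For $K=3$, use the network of Proposition 6 with initial state $x_{q_{\rm halt}}$. If the machine halts, Propositions 7 and 1 give a solution with finitely many keys. If it does not, Proposition 7 excludes solutions with any key set.

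For $K>3$, remove the goal label from $g$, and let $K-3$ forced moves lead from $g$ to a new goal state. The punctual keyed controllers of the two systems correspond, with each arrival time increased by $K-3$. Up to the visit to $g$, every arrival set is shifted by $K-3$. It is therefore exposed for $K$ exactly when the original set is exposed for 3. After that visit, no arrival set is exposed in either system. So the two instances have the same answer.

A computable bound on the number of keys would make Problem 1 decidable by Theorem 1. By Proposition 1, a computable bound on $\max_kT_k$ would yield a bound on the number of keys computable from $G$, with the same consequence. ∎

**Proof of Corollary 1.** Theorem 3 covers $K\ge3$, so let $K\in\{1,2\}$. Let $G$ be the network used for horizon 3. Obtain $G^\circ$ by giving $d_1,d_2,g,\bot$ one common observation. These four states offer the same single input and cannot be left for any other state. Hence $G$ and $G^\circ$ have the same controllers and arrival times. A path that has not entered these states has the same arrival set in both systems.

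Take a solution for $G^\circ$ with horizon $K$. Before the four states are entered, its arrival sets are not exposed for $K$, and so are not exposed for 3. Afterwards, its arrival sets in $G$ have only elements at most 2. It is therefore a solution for $G$ with horizon 3.

Conversely, take a solution for $G$ with horizon 3. By (4) and Proposition 3, no arrival set is a singleton up to and including the visit to $a_1$ or $a_2$. From $a_e$ on, all keys produce the same observations in $G^\circ$: first $a'_e$, then $b_e$, and then the common observation forever. Every later arrival set in $G^\circ$ is thus a translate of $\{3,3+e\}$. No arrival set is a singleton, so the keyed controller is a solution for $G^\circ$ with horizon $K$.

The two instances have the same answer, and undecidability follows from the proof of Theorem 3. ∎
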